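# A ONE-SEPARATION PROOF OF THE FARKAS LEMMA FOR SUBLINEAR-CONVEX SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dinh, Goberna, López, and Mo characterized, by weak\*-closedness conditions, the validity of the Farkas lemma and of its stable form for feasible systems $x\in C$, $(S\circ g)(x)\le\alpha$ in locally convex spaces. Here $S$ is an extended sublinear function, $g$ is $S$-convex, and the data are closed and convex. This note proves their theorem, with no additional hypothesis, by separating a polytope from a closed convex set once. The argument uses no biconjugation, no calculus of conjugates, and no separation in a dual space. Their conic Farkas lemma and their extended Hahn–Banach–Lagrange theorem follow by substitution.

**Key words.** Farkas lemma, closedness condition, strict separation, Hahn–Banach–Lagrange theorem

**AMS subject classifications.** 39B62, 46A22, 46A55

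## 1. Introduction

The lemma of Farkas [10] says that a linear inequality implied by finitely many homogeneous linear inequalities is a nonnegative combination of them. For convex systems such multipliers may fail to exist, and one asks exactly when they do. Jeyakumar and Lee [11] gave an answer in terms of a closedness condition for the stable problem, in which all linear perturbations of the objective are considered. Dinh, Goberna, López, and Mo [5] treated inequalities composed with an extended sublinear function. They showed that the resulting Farkas lemmas are equivalent to an extension of the Hahn–Banach–Lagrange theorem of Simons [12].

Their main result [5, Theorem 3.4], restated below as Theorem 3.1, has the form

$$(b_2)\Leftrightarrow(a_2)\Leftarrow(a_1)\Leftrightarrow(b_1).$$

Here $(a_1)$ and $(a_2)$ are closedness conditions, $(b_1)$ is the stable Farkas lemma, and $(b_2)$ is the ordinary one. Under closedness and convexity of the data and feasibility of the system, it all rests on one fact: the valid inequalities form the weak\*-closure of the inequalities that admit multipliers.

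The shortest earlier route to this fact that we know is the perturbational one of Boţ, Grad, and Wanka [4], [3]; see also [9]. Starting from a perturbation function $\Phi$ on $X\times Y$, it introduces $p=\inf_{y^*}\Phi^*(\cdot,y^*)$ and applies the Fenchel–Moreau theorem twice. The application on $X\times Y$ gives $p^*=\Phi(\cdot,0)$. The application on the weak\* dual gives $p^{**}=\operatorname{cl}p$, once $p$ is known to be convex with proper closure. Each application contains a separation argument with a special treatment of vertical hyperplanes. In [5] this route is followed for conic systems, and two further reductions lead to the main theorem. The recent treatments of related dual criteria in [7] and [8, section 3] also rely on conjugate calculus. A single separation is used in [8, Theorem 1], but for a different closedness condition, posed in the primal space.

We construct the approximating multipliers directly. A weak\* neighborhood involves only finitely many test points. We enclose them in a polytope that is symmetric about a nearly optimal feasible point, and we separate this polytope from the epigraph of the perturbation function. The center prevents the hyperplane from being vertical. The symmetry turns the one-sided bound given by separation into a two-sided bound. The remaining coefficients of the hyperplane are the multipliers. Thus one separation, with no case distinction, replaces both uses of the Fenchel–Moreau theorem, and the convexity of the set of inequalities with multipliers never has to be checked.

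The theorems are those of [5], and the individual devices are classical. Perturbation functions are standard in duality theory [3]. Excluding a vertical hyperplane by a point of the domain is part of the usual proof of the Fenchel–Moreau theorem. Separation involving a compact convex set is the usual means of approximation by affine functions in Choquet theory [1, Chapter I]. The reflection estimate is the one that shows that a convex function bounded above near a point is also bounded below there. Related approximate Hahn–Banach theorems appear in [6]. Our contribution is the combination of these devices in the proof of Lemma 3.3, which we have not seen elsewhere.

Section 2 fixes the notation and states the only result that we quote. Section 3 proves the main theorem. Sections 4 and 5 deduce the Hahn–Banach–Lagrange theorem and the conic Farkas lemma, and recover the equivalence of the three results.

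## 2. Preliminaries

Throughout, $X$ and $Y$ are real locally convex spaces, and their duals $X^*$ and $Y^*$ carry the weak\* topology. We write $\Gamma(X)$ for the proper lower semicontinuous (lsc) convex functions on $X$, and $i_C$ for the indicator function of a set $C$. The conjugate $f^*(x^*)=\sup_x\{\langle x^*,x\rangle-f(x)\}$ is needed only to state the results. A set $U$ is *closed regarding* a set $R$ if $(\operatorname{cl}U)\cap R=U\cap R$.

A function $S:Y\to\mathbb R\cup\{+\infty\}$ is *sublinear* if it is subadditive and positively homogeneous with $S(0)=0$. Its epigraph is then a convex cone containing $(0,0)$ and $(0,1)$.

Let $Y^\bullet=Y\cup\{\infty\}$. As in [5], we put $\infty-y=\infty$, $S(\infty)=\langle y^*,\infty\rangle=+\infty$, and $0\cdot(+\infty)=+\infty$. So for every $\mu\ge0$, including $\mu=0$, the relation $y^*\le\mu S$ means that $\langle y^*,w\rangle\le\mu S(w)$ for all $w\in\operatorname{dom}S$.

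**Definition 2.1.** A map $g:X\to Y^\bullet$ is *$S$-convex* if $\operatorname{dom}g:=g^{-1}(Y)$ is convex and

$$S\big(g((1-\theta)x_0+\theta x_1)-(1-\theta)g(x_0)-\theta g(x_1)\big)\le0$$

for all $x_0,x_1\in\operatorname{dom}g$ and $\theta\in[0,1]$.

For such a map, the set

$$G:=\{(x,y,\lambda)\in X\times Y\times\mathbb R: S(g(x)-y)\le\lambda\}\tag{2.1}$$

is convex. Indeed, let $(x_\theta,y_\theta,\lambda_\theta)$, $0<\theta<1$, be a convex combination of two points $(x_i,y_i,\lambda_i)\in G$, $i=0,1$. Sublinearity and $S$-convexity give

$$S(g(x_\theta)-y_\theta)\le0+(1-\theta)S(g(x_0)-y_0)+\theta S(g(x_1)-y_1)\le\lambda_\theta.$$

The only result we quote is the following [2, Theorem 5.79].

**Strict separation theorem.** *Let $\Omega$ and $Q$ be disjoint nonempty convex subsets of a real locally convex space, with $\Omega$ closed and $Q$ compact. Then some continuous affine function is positive on $\Omega$ and negative on $Q$.*

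## 3. A direct proof of the Farkas lemma

The following is [5, Theorem 3.4]. That statement also asks $\psi$ to be nonconstant, which we do not need, and $S$ to be lsc, which follows from the other hypotheses.

**Theorem 3.1 (Farkas lemma).** *Let $C\subset X$ be closed and convex, let $S:Y\to\mathbb R\cup\{+\infty\}$ be sublinear, and let $g:X\to Y^\bullet$ be an $S$-convex map for which the set $G$ in (2.1) is closed. Let $f\in\Gamma(X)$ and $\psi\in\Gamma(\mathbb R)$, and suppose that*

$$A:=\{(x,\alpha)\in(C\cap\operatorname{dom}f)\times\operatorname{dom}\psi: S(g(x))\le\alpha\}\ne\emptyset.$$

*Put*

$$D:=\{(0,\gamma,r):(\gamma,r)\in\operatorname{epi}\psi^*\},$$

$$E:=\bigcup_{\mu\ge0,\ y^*\le\mu S}\{(u^*,-\mu,r):(u^*,r)\in\operatorname{epi}(f+y^*\circ g+i_C)^*\}.$$

*To each $(x^*,\gamma,\beta)\in X^*\times\mathbb R\times\mathbb R$ attach two assertions:*

(I) *If $x\in C$, $\alpha\in\mathbb R$, and $S(g(x))\le\alpha$, then $f(x)+\psi(\alpha)-\langle x^*,x\rangle-\gamma\alpha\ge\beta$.*

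(II) *There are $\mu\ge0$ and $y^*\in Y^*$ with $y^*\le\mu S$, $\gamma+\mu\in\operatorname{dom}\psi^*$, and*

$$f-x^*+y^*\circ g\ge\psi^*(\gamma+\mu)+\beta\quad\text{on }C.$$

*Consider the statements:*

$(a_1)$ *$D+E$ is weak\*-closed in $X^*\times\mathbb R\times\mathbb R$.*

$(a_2)$ *$D+E$ is closed regarding $\{0\}\times\{0\}\times\mathbb R$.*

$(b_1)$ (I) $\Leftrightarrow$ (II) *for all $(x^*,\gamma,\beta)$.*

$(b_2)$ (I) $\Leftrightarrow$ (II) *for $x^*=0$, $\gamma=0$, and all $\beta$.*

*Then*

$$(b_2)\Leftrightarrow(a_2)\Leftarrow(a_1)\Leftrightarrow(b_1).$$

We first set up some notation. Let $Z:=X\times\mathbb R$ and

$$h(x,\alpha):=f(x)+i_C(x)+\psi(\alpha).$$

The function $h$ is convex and lsc on $Z$, and finite on $A$. We identify each $(x^*,\gamma,r)\in X^*\times\mathbb R\times\mathbb R$ with the continuous affine function

$$a(x,\alpha)=\langle x^*,x\rangle+\gamma\alpha-r.$$

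Every continuous affine function on $Z$ arises in this way, and the weak\* topology becomes the topology of pointwise convergence on $Z$.

Let $V$ be the set of such functions $a$ with $a\le h$ on $A$. Let $W$ be the set of such functions $a$ for which there are $\mu\ge0$ and $y^*\le\mu S$ with

$$a(x,\alpha)\le h(x,\alpha)+\langle y^*,g(x)\rangle-\mu\alpha\qquad\text{for all }(x,\alpha)\in Z.\tag{3.1}$$

The first lemma only unwinds the definitions.

**Lemma 3.2.** *For $a=(x^*,\gamma,-\beta)$,*

$$\text{(I)}\Leftrightarrow a\in V,\qquad\text{(II)}\Leftrightarrow a\in W\Leftrightarrow a\in D+E.$$

*Proof.* The first equivalence is the definition of $V$. In (3.1) the variables $x$ and $\alpha$ separate. Taking suprema over each of them turns (3.1) into

$$(f+y^*\circ g+i_C)^*(x^*)+\psi^*(\gamma+\mu)\le-\beta.$$

Neither term is $-\infty$, because $A\ne\emptyset$, so the inequality forces both to be finite. It is therefore the condition on $(\mu,y^*)$ in (II). It also says that $-\beta=r_1+r_2$ for some $r_1\ge\psi^*(\gamma+\mu)$ and $r_2\ge(f+y^*\circ g+i_C)^*(x^*)$. This is the decomposition $a=(0,\gamma+\mu,r_1)+(x^*,-\mu,r_2)$ that defines membership in $D+E$. $\square$

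The second lemma carries the proof.

**Lemma 3.3.** $\operatorname{cl}W=V$.

*Proof.* $[\subset]$ If $\mu\ge0$, $y^*\le\mu S$, and $(x,\alpha)\in A$, then $\langle y^*,g(x)\rangle\le\mu\alpha$. Hence $W\subset V$. Moreover, $V$ is closed under pointwise convergence.

$[\supset]$ Fix $a\in V$, a nonempty finite set $B\subset Z$, and $\varepsilon>0$. It suffices to find a continuous affine function $d$ with $|d|<3\varepsilon$ on $B$ and $a+d\in W$.

Let $v:=\inf_A(h-a)\in[0,+\infty[$, and choose $\bar z\in A$ with $h(\bar z)\le a(\bar z)+v+\varepsilon$. Let $P$ be the convex hull of $B\cup(2\bar z-B)$. This polytope is compact, contains $\bar z$, and is invariant under $z\mapsto2\bar z-z$. Writing $z=(x,\alpha)$, define two subsets of $Z\times Y\times\mathbb R\times\mathbb R$:

$$\Omega:=\{(z,y,\lambda,t): S(g(x)-y)\le\alpha+\lambda,\ \ h(z)\le a(z)+v+t\},$$

$$Q:=P\times\{(0,0,-\varepsilon)\}.$$

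The set $\Omega$ is closed and convex, since $G$ and $\operatorname{epi}h$ are, and it contains $(\bar z,0,0,\varepsilon)$. If $(z,0,0,t)\in\Omega$, then $z\in A$, and so $t\ge0$ by the definition of $v$. Thus $\Omega\cap Q=\emptyset$. Strict separation gives a continuous affine function

$$L(z,y,\lambda,t)=\langle y^*,y\rangle+\mu\lambda+\tau t-d(z),$$

with $d$ continuous and affine on $Z$, that is positive on $\Omega$ and negative on $Q$.

Since $L(\bar z,0,0,\varepsilon)>0>L(\bar z,0,0,-\varepsilon)$, we have $\tau>0$, and we rescale so that $\tau=1$. Then $d(\bar z)<\varepsilon$, and $d>-\varepsilon$ on $P$. By reflection,

$$-\varepsilon<d(z)=2d(\bar z)-d(2\bar z-z)<3\varepsilon\qquad\text{for all }z\in P.$$

In particular, $|d|<3\varepsilon$ on $B$.

Now let $z=(x,\alpha)\in\operatorname{dom}h$ with $x\in\operatorname{dom}g$, and let $(w,s)\in\operatorname{epi}S$. As $v\ge0$, the point $(z,\ g(x)-w,\ s-\alpha,\ h(z)-a(z))$ lies in $\Omega$. Positivity of $L$ at this point reads

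$$a(z)+d(z)<h(z)+\langle y^*,g(x)\rangle-\mu\alpha+\big[\mu s-\langle y^*,w\rangle\big].\tag{3.2}$$

Taking $z=\bar z$ shows that the bracket, which is linear in $(w,s)$, is bounded below on the cone $\operatorname{epi}S$. It is therefore nonnegative there. The point $(0,1)$ gives $\mu\ge0$, and the points $(w,S(w))$, $w\in\operatorname{dom}S$, give $y^*\le\mu S$.

Finally, (3.2) with $(w,s)=(0,0)$ gives (3.1) for $a+d$ at every point where the right-hand side of (3.1) is finite. Hence $a+d\in W$. $\square$

*Proof of Theorem 3.1.* By Lemma 3.2, $(b_1)$ says that $V=W$, and $(a_1)$ says that $\operatorname{cl}W=W$. By Lemma 3.3 these are the same equality. Likewise, $(b_2)$ and $(a_2)$ are this equality intersected with $\{0\}\times\{0\}\times\mathbb R$. The implication $(a_1)\Rightarrow(a_2)$ is immediate. $\square$

*Remark 3.4.* The multiplier $\mu=0$ needs no separate treatment, and the functions $y^*\circ g$ are never required to be lsc. The topological hypotheses on the data serve only to make $\Omega$ closed.

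## 4. From sublinear systems to the Hahn–Banach–Lagrange theorem

The choice $\psi(\alpha)=\alpha$ gives both [5, Corollary 3.7] and [5, Theorem 5.1].

**Theorem 4.1 (Hahn–Banach–Lagrange theorem).** *Let $C$, $S$, $g$, and $f$ be as in Theorem 3.1, with $G$ closed, and suppose that $C\cap\operatorname{dom}f\cap\operatorname{dom}(S\circ g)\ne\emptyset$. Put*

$$F:=\bigcup_{\mu\ge0,\ y^*\le\mu S}\{(u^*,1-\mu,r):(u^*,r)\in\operatorname{epi}(f+y^*\circ g+i_C)^*\}$$

*and, for $x^*\in X^*$ and $\eta\ge0$,*

$$m(x^*,\eta):=\inf_C\,[f-x^*+(\eta S)\circ g].$$

*Consider the statements:*

$(a_3)$ *$F$ is weak\*-closed.*

$(a_4)$ *$F$ is closed regarding $\{0\}\times\{0\}\times\mathbb R$.*

$(b_3)$ *For all $x^*\in X^*$, $\eta\ge0$, and $\beta\in\mathbb R$, the implication*

$$x\in C,\ \alpha\in\mathbb R,\ \eta S(g(x))\le\alpha\ \Rightarrow\ f(x)-\langle x^*,x\rangle+\alpha\ge\beta$$

*holds if and only if some $y^*\le\eta S$ satisfies $f-x^*+y^*\circ g\ge\beta$ on $C$.*

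$(b_4)$ *The equivalence in $(b_3)$ holds for $x^*=0$, $\eta=1$, and all $\beta$.*

$(b_5)$ *For all $x^*\in X^*$ and $\eta\ge0$, one has $m(x^*,\eta)\in\mathbb R$ if and only if some $y^*\le\eta S$ satisfies $\inf_C[f-x^*+y^*\circ g]=m(x^*,\eta)\in\mathbb R$.*

$(b_6)$ *The equivalence in $(b_5)$ holds for $x^*=0$ and $\eta=1$.*

*Then*

$$(b_6)\Leftrightarrow(b_4)\Leftrightarrow(a_4)\Leftarrow(a_3)\Leftrightarrow(b_3)\Leftrightarrow(b_5).$$

*Proof.* Apply Theorem 3.1 with $\psi(\alpha)=\alpha$. Then $A\neq\emptyset$, $\psi^*=i_{\{1\}}$, and $D+E=F$. Write $\gamma=1-\eta$, so that (II) forces $\mu=\eta$.

If $\eta<0$, then (II) is false, and so is (I), as one sees by letting $\alpha\to+\infty$. If $\eta\ge0$, then (I) and the implication in $(b_3)$ both say that $m(x^*,\eta)\ge\beta$, while (II) is the multiplier condition in $(b_3)$. So $(b_1)$ and $(b_2)$ become $(b_3)$ and $(b_4)$.

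Now fix $x^*$ and $\eta\ge0$, and put $m=m(x^*,\eta)$. We have $m<+\infty$, and $\inf_C[f-x^*+y^*\circ g]\le m$ for every $y^*\le\eta S$. If $m=-\infty$, both sides of the equivalences in $(b_3)$ and $(b_5)$ are false. If $m\in\mathbb R$, the equivalence in $(b_3)$ holds for all $\beta$ exactly when a multiplier exists for $\beta=m$. That is the equivalence in $(b_5)$. $\square$

The Hahn–Banach and Mazur–Orlicz theorems of [5] are obtained there from this result by taking $Y=X$ and $g$ the identity. We do not change those deductions.

## 5. The conic Farkas lemma and the equivalence of the three versions

Let $K\subset Y$ be a convex cone containing $0$, and let

$$K^+:=\{y^*\in Y^*:\langle y^*,y\rangle\ge0\text{ for all }y\in K\}.$$

A map $g:X\to Y^\bullet$ is *$K$-convex* if it is $i_{-K}$-convex. It is *$K$-epi closed* if $\operatorname{epi}_Kg:=\{(x,y)\in X\times Y:y\in g(x)+K\}$ is closed. The next result is [5, Theorem 3.1], which is the starting point of that paper.

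**Theorem 5.1 (conic Farkas lemma).** *Let $C\subset X$ be closed and convex, let $f\in\Gamma(X)$, and let $g$ be $K$-convex and $K$-epi closed. Suppose that $C\cap\operatorname{dom}f\cap g^{-1}(-K)\ne\emptyset$, and put*

$$\mathfrak C:=\bigcup_{y^*\in K^+}\operatorname{epi}(f+y^*\circ g+i_C)^*.$$

*Consider the statements:*

$(a_7)$ *$\mathfrak C$ is weak\*-closed.*

$(a_8)$ *$\mathfrak C$ is closed regarding $\{0\}\times\mathbb R$.*

$(b_7)$ *For all $x^*\in X^*$ and $\beta\in\mathbb R$, one has $f-x^*\ge\beta$ on $C\cap g^{-1}(-K)$ if and only if some $y^*\in K^+$ satisfies $f-x^*+y^*\circ g\ge\beta$ on $C$.*

$(b_8)$ *The equivalence in $(b_7)$ holds for $x^*=0$ and all $\beta$.*

*Then*

$$(b_8)\Leftrightarrow(a_8)\Leftarrow(a_7)\Leftrightarrow(b_7).$$

*Proof.* Take $S=i_{-K}$ in Theorem 4.1. The set $G=\operatorname{epi}_Kg\times\mathbb R_+$ is closed. For every $\eta\ge0$ we have $\eta S=S$, and $y^*\le\eta S$ means that $y^*\in K^+$. Thus $(b_3)$ and $(b_4)$ become $(b_7)$ and $(b_8)$. Up to the order of the coordinates, $F=\mathfrak C\times\,]-\infty,1]$. Hence $(a_3)$ and $(a_4)$ become $(a_7)$ and $(a_8)$. $\square$

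*Remark 5.2.* The remaining version, [5, Corollary 3.2], is the case $K=\{y:S(-y)\le0\}$ with $S$ lsc. There $K^+$ is rewritten as $\operatorname{cl}(\mathbb R_+\partial S(0))$ by the bipolar theorem. None of our proofs uses this description.

We have derived Theorem 4.1 from Theorem 3.1, and Theorem 5.1 from Theorem 4.1. The substitution used in [5] closes the cycle.

*Proof that Theorem 5.1 implies Theorem 3.1.* Given the data of Theorem 3.1, apply Theorem 5.1 in the spaces $Z$ and $Y\times\mathbb R$. Use the set $C\times\mathbb R$, the function $(x,\alpha)\mapsto f(x)+\psi(\alpha)$, the cone $K=-\operatorname{epi}S$, and the map $\tilde g(x,\alpha)=(g(x),\alpha)$, with value $\infty$ when $x\notin\operatorname{dom}g$.

The map $\tilde g$ is $K$-convex because $g$ is $S$-convex. Its $K$-epigraph is $\{(x,\alpha,y,\lambda):(x,y,\alpha-\lambda)\in G\}$, which is closed. The feasible set is $A$, and

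$$K^+=\{(y^*,-\mu):\mu\ge0,\ y^*\le\mu S\}.$$

By (3.1), $\mathfrak C=W$. Lemma 3.2 now identifies $(a_7)$, $(a_8)$, $(b_7)$, $(b_8)$ with $(a_1)$, $(a_2)$, $(b_1)$, $(b_2)$, respectively. $\square$

## REFERENCES

[1] E. M. Alfsen, *Compact Convex Sets and Boundary Integrals*, Springer-Verlag, Berlin, 1971.

[2] C. D. Aliprantis and K. C. Border, *Infinite Dimensional Analysis: A Hitchhiker's Guide*, 3rd ed., Springer-Verlag, Berlin, 2006.

[3] R. I. Boţ, *Conjugate Duality in Convex Optimization*, Springer-Verlag, Berlin, 2010.

[4] R. I. Boţ, S.-M. Grad, and G. Wanka, *Generalized Moreau–Rockafellar results for composed convex functions*, Optimization, 58 (2009), pp. 917–933.

[5] N. Dinh, M. A. Goberna, M. A. López, and T. H. Mo, *From the Farkas lemma to the Hahn–Banach theorem*, SIAM J. Optim., 24 (2014), DOI: 10.1137/120901805.

[6] N. Dinh, E. Ernst, M. A. López, and M. Volle, *An approximate Hahn–Banach theorem for positively homogeneous functions*, Optimization, 64 (2015).

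[7] N. Dinh, M. A. Goberna, and M. Volle, *Around a Farkas type lemma*, arXiv:2305.18749, 2023.

[8] N. Dinh, M. A. Goberna, and M. Volle, *Primal and dual characterizations for Farkas type lemmas in terms of closedness criteria*, arXiv:2503.04226, 2025.

[9] N. Dinh, G. Vallet, and M. Volle, *Functional inequalities and theorems of the alternative involving composite functions*, J. Global Optim., 59 (2014), DOI: 10.1007/s10898-013-0100-z.

[10] J. Farkas, *Theorie der einfachen Ungleichungen*, J. Reine Angew. Math., 124 (1902), pp. 1–27.

[11] V. Jeyakumar and G. M. Lee, *Complete characterizations of stable Farkas' lemma and cone-convex programming duality*, Math. Program., 114 (2008), pp. 335–347.

[12] S. Simons, *The Hahn–Banach–Lagrange theorem*, Optimization, 56 (2007), pp. 149–169.
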